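# Quadratic Discriminant Analysis for Nearly Collinear Data with Unknown Margins

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pooling the off-diagonal elements of a covariance matrix lets a quadratic discriminant rule use one additional eigenvalue, which governs the sum of the features. For normal data, this eigenvalue can separate two classes however small it is. We ask how small it may be when the data are normal only after unknown monotone transformations. With $n$ training observations in dimension $p$, the critical order is $n^{-1}\ln(1+m\ln m/n)$, where $m=\min(n,p)$. Above this order, a tuning-free rule that pools neighbouring ranks attains the Bayes error. Below it, no rule is asymptotically better than guessing in the minimax sense. No relation between $n$ and $p$ is required. When $p\ln p=o(n)$, the critical order is $p\ln p/n^2$, whereas the usual sum of normal scores becomes useless below $1/n$.

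## 1. Introduction

We consider the classification of a vector $\mathbf x\in\mathbb R^p$ into one of two equally likely classes, $\mathcal C_1$ and $\mathcal C_2$, using $n_i$ labelled observations from $\mathcal C_i$. Write $n=n_1+n_2$. If the classes are $N(\mathbf 0,\Sigma_1)$ and $N(\mathbf 0,\Sigma_2)$, the Bayes rule chooses class 1 when

$$\ln(|\Sigma_1|/|\Sigma_2|)+\mathbf x'(\Sigma_1^{-1}-\Sigma_2^{-1})\mathbf x\le 0. \tag{1.1}$$

Along a common eigenvector, the power of this rule depends only on the ratio of the two eigenvalues. A direction in which the data hardly vary may therefore be the most informative one.

### 1.1 Pooled quadratic discriminant analysis

Wu, Qin and Zhu (2019) replaced $\Sigma_i$ in (1.1) by $(a_i-r_i)I_p+r_i\mathbf 1\mathbf 1'$, where $a_i$ and $r_i$ are the averages of its diagonal and off-diagonal elements. They called the resulting rule ppQDA. Pooling the off-diagonal elements gives the direction $\mathbf 1$ its own eigenvalue,

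$$\lambda_i=a_i+(p-1)r_i .$$

For nonnormal data they proposed Se-ppQDA, which first replaces each coordinate by a normal score.

Their seventh simulated example has a negative $r_1$ and a nearly singular $\Sigma_1$. There, ppQDA has error rate 0.00%, while Se-ppQDA has error rates of 2.70% and 3.80%. This suggests a question. *How small can the pooled eigenvalue be, and still be usable, when the transformations are unknown?* In particular, is the loss caused by the normal scores, or is it unavoidable?

### 1.2 Unknown transformations

The transformation model for discriminant analysis is due to Lin and Jeon (2003). High-dimensional rules include those of Mai and Zou (2015), Zhao and Wegkamp (2014) and, for unequal covariance matrices, Cai and Zhang (2021). These rules estimate each transformation from its own coordinate. Their guarantees either assume bounded eigenvalues or deteriorate with norms of the inverse covariance matrix. Wu et al. (2019) proved consistency only for the semiparametric rule that ignores off-diagonal elements, under a restriction on the growth of $p$.

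For a fixed nonsingular Gaussian copula, the information in the ranks is well understood (Klaassen and Wellner, 1997; Hoff, Niu and Wellner, 2014). Karamikabir and Arashi (2026) studied the spectrum of large normal-score correlation matrices, and reviewed entrywise approximations of order $(\ln p+\ln\ln n)/n$. The rate $\ln\ln n/n$ is also the squared Wasserstein error of a univariate normal sample (Berthet and Fort, 2020). These approximation results do not say whether the *other* coordinates can be used to correct a score. To our knowledge, the threshold for classification has not been studied.

### 1.3 Outline and summary

We show that the answer is

$$\lambda_*=\frac1n\ln\Big(1+\frac{m\ln m}{n}\Big),\qquad m=\min(n,p). \tag{1.2}$$

| Dimension | Order of $\lambda_*$ |
|---|---|
| $p\le n/\ln n$ | $p\ln p/n^2$ |
| $n/\ln n\le p\le n$ | $n^{-1}\ln(1+p\ln n/n)$ |
| $p\ge n$ | $\ln\ln n/n$ |

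Section 2 gives a rule that attains the Bayes error above this order. Section 3 gives the matching lower bound over all rules, including the logarithmic factors. It also shows that summing normal scores is suboptimal when $p\ln p=o(n)$. Section 4 explains the form of (1.2), and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. QDA by pooling neighbouring ranks

### 2.1 Basic conditions

All observations are independent. The parameters may depend on $n$ and $p$, except for the constants $\kappa$ and $\rho$ below.

**(C.1)** $n\to\infty$, $p\to\infty$, and $n_1\asymp n_2$.

**(C.2)** There are unknown increasing homeomorphisms $h_1,\dots,h_p$ of $\mathbb R$ such that an observation $\mathbf y$ from $\mathcal C_i$ satisfies $(h_1(y_1),\dots,h_p(y_p))'\sim N(\mathbf 0,\Sigma(\lambda_i))$, where

$$\Sigma(\lambda)=(1-\lambda/p)B+(\lambda/p)\mathbf 1\mathbf 1'.$$

**(C.3)** $B$ is a correlation matrix with $B\mathbf 1=\mathbf 0$, and its other $p-1$ eigenvalues lie in $[1/\kappa,\kappa]$.

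**(C.4)** $0<\lambda_1<\lambda_2\le1$ and $\lambda_1/\lambda_2\to\rho\in[0,1)$.

**Remark 1.** Since $\Sigma(\lambda)\mathbf 1=\lambda\mathbf 1$, the number $\lambda_i$ is the pooled eigenvalue of Section 1.1. The choice $B=(pI_p-\mathbf 1\mathbf 1')/(p-1)$ gives compound symmetry. The two classes have identical margins, so the model isolates the information gained by pooling off-diagonal elements.

A vector $\mathbf z\sim N(\mathbf 0,\Sigma(\lambda))$ can be written as

$$\mathbf z=(1-\lambda/p)^{1/2}\mathbf u+(s/p)\mathbf 1,\qquad \mathbf u\sim N(\mathbf 0,B),\quad s=\mathbf 1'\mathbf z\sim N(0,p\lambda), \tag{2.1}$$

with $\mathbf u$ and $s$ independent. Changing $\lambda$ within $(0,1]$ changes the law of the first term by $O(1/p)$ in Kullback–Leibler divergence, and hence by $O(p^{-1/2})$ in total variation. With known transformations, it is therefore asymptotically optimal to choose class 1 when $s^2\le t(p\lambda_1,p\lambda_2)$. Here

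$$t(a,b)=\frac{ab\ln(b/a)}{b-a},$$

extended continuously to $a,b\ge0$. The Bayes error converges to

$$\mathcal E_\rho=\tfrac12\mathbb P\{\rho\chi_1^2>t(\rho,1)\}+\tfrac12\mathbb P\{\chi^2_1\le t(\rho,1)\}.$$

This limit is less than $1/2$, and it is zero exactly when $\rho=0$. It does not depend on the size of $\lambda_2$.

### 2.2 Main method: rpQDA

Let $N=n+1$. Stack the training observations and $\mathbf x$ into an $N\times p$ array, with $\mathbf x$ in row $N$. Let $R_{kj}$ be the rank of entry $(k,j)$ in its column. Let $\zeta_r$ be the expected $r$th order statistic of $N$ standard normal variables. The sums of normal scores are

$$\hat s_k=\sum_{j=1}^p\zeta_{R_{kj}},\qquad k=1,\dots,N.$$

Neighbouring ranks in a column have nearly the same scoring error. We pool them and remove their common error by least squares.

For a width $w>0$, cut the real line at the nonzero integer multiples of $w$ that lie in $[-1/w,1/w]$. Group the ranks $r=1,\dots,N$ into *bins* according to the half-open interval containing $q_r=\Phi^{-1}\{r/(N+1)\}$. If $w>1$, there is a single bin. Let $P_w$ be the orthogonal projection of $\mathbb R^N$ onto the span of the vectors

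$$\big(\mathbf 1\{R_{kj}\in b\}\big)_{k\le N},\qquad j=1,\dots,p,\quad b\text{ a bin},$$

and put $\tilde{\mathbf s}(w)=(I-P_w)\hat{\mathbf s}$.

To choose the width, write $\bar w=\min(w,1)$ and define

$$L(w)=\{\ln(e+N\bar w)\}^{1/2},\qquad V(w)=\ln\{1+\bar wL(w)\},$$

$$\varepsilon(w)=\frac{pV(w)}{Nw^2},\qquad g(w)=w^2\varepsilon(w)^{1/2}.$$

Let $\hat w$ be the largest integer power of two, $w\ge1/N$, for which

$$\|\tilde{\mathbf s}(w)\|^2\ge Ng(w). \tag{2.2}$$

If there is none, let $\hat w=2$. Put $\tilde{\mathbf s}=\tilde{\mathbf s}(\hat w)$, and let $\hat v_i$ be the average of $\tilde s_k^2$ over the training rows from $\mathcal C_i$. The *rank-pooled* rule, rpQDA, chooses class 1 if

$$\tilde s_N^2\le t(\hat v_1,\hat v_2), \tag{2.3}$$

and class 2 otherwise.

**Theorem 1.** *Under (C.1)–(C.4), if $\lambda_2/\lambda_*\to\infty$, then the misclassification probability of rpQDA converges to $\mathcal E_\rho$.*

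**Remark 2.** The rule uses only ranks, so its error does not depend on the transformations. It needs no knowledge of $B$, $\kappa$, $\lambda_1$ or $\lambda_2$. Computing it takes $O(\ln n)$ least-squares fits.

**Remark 3.** Fitting transformations jointly by additive regression goes back to Breiman and Friedman (1985) and, for nearly exact additive relations, to Donnell, Buja and Stuetzle (1994). Here the fitted functions are the random errors of the scores. The regressors also depend on the latent sums that we want to recover, so overfitting requires a separate argument (Lemma 4).

## 3. Limits of classification

### 3.1 Arbitrary rules

Let $\mathcal E(\delta,h)$ be the misclassification probability of a rule $\delta$, averaged over the training data, and define

$$\mathcal E^*=\inf_\delta\sup_h\mathcal E(\delta,h).$$

The infimum is over all measurable, possibly randomized, rules. These rules may use the raw data and the true values of $B,\lambda_1,\lambda_2$.

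**Theorem 2.** *Assume (C.1)–(C.4).*

*(a) If $\lambda_2/\lambda_*\to0$, then $\mathcal E^*\to1/2$.*

*(b) If $\lambda_2=O(\lambda_*)$, then $\liminf\mathcal E^*>0$.*

Combining Theorem 1 with part (b), applied along subsequences, gives an exact criterion.

**Corollary 1.** *Under (C.1)–(C.4), $\mathcal E^*\to0$ if and only if $\lambda_2/\lambda_1\to\infty$ and $\lambda_2/\lambda_*\to\infty$.*

**Remark 4.** Theorem 2 holds for every sequence $B$ satisfying (C.3), and $\lambda_1$ may be arbitrarily small. When $\lambda_1\ll\lambda_2\ll\lambda_*$, not knowing the margins raises the limiting error from $0$ to $1/2$.

### 3.2 Rules based on the sum of normal scores

Se-ppQDA uses $\hat h_j=\Phi^{-1}\circ\hat F_j$, where $\hat F_j$ is the class-1 empirical distribution function of coordinate $j$, truncated to $[n_1^{-2},1-n_1^{-2}]$. In the direction $\mathbf 1$, it evaluates a quadratic function of

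$$\hat T=\sum_{j=1}^p\hat h_j(x_j).$$

**Theorem 3.** *Assume (C.1)–(C.4), compound symmetry, and $n\lambda_2\to0$. Consider any rule that classifies $\mathbf x$ according to whether $\hat T$ lies in an interval, where the interval and the label attached to it may depend on the training data. Its misclassification probability converges to $1/2$.*

**Remark 5.** If $p\ln p=o(n)$, there is a range $\lambda_*\ll\lambda_2\ll1/n$ in which rpQDA attains the Bayes error and every such rule fails. For example, take $n=p^2$, $\lambda_2=p^{-5/2}$ and $\lambda_1=p^{-3}$. The two limiting errors are then $0$ and $1/2$. More generally, when $\lambda_2\le1/(p\ln p)$, the critical sample size is $(p\ln p/\lambda_2)^{1/2}$, while these rules need at least order $1/\lambda_2$.

## 4. Discussion

The following heuristic explains (1.2). In one column, the scoring error behaves locally like a Brownian motion with variance $1/\{N\phi(z)\}$ per unit length near $z$, where $\phi$ is the standard normal density. A bin of width $w$ contains about $N\phi(z)w$ observations. Its residual sum of squares is thus of order $w^2$, wherever it lies.

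For small $w$, there are about $L(w)/w$ occupied bins in each column. The fit then uses a fraction $\varepsilon(w)$ of the $N$ degrees of freedom, and leaves a mean squared error of order $w^2\varepsilon(w)$ in each row sum. The bins can be narrowed until $\varepsilon(w)\asymp1$, which happens at $w^2\asymp p\lambda_*$.

When $p\ge n$, too few degrees of freedom are available to improve the order of the error, and the univariate rate $\ln\ln n/n$ remains. Theorem 2 shows that this count of degrees of freedom limits all rules, and not only least squares.

## 5. Conclusion

With unknown margins, the eigenvalue obtained by pooling off-diagonal elements is usable down to the order (1.2). In very high dimensions, a loss of the order incurred by normal scores is unavoidable. When $p\ln p=o(n)$, the near-collinearity itself can be used to correct the scores.

We have not determined the limiting error when $\lambda_2\asymp\lambda_*$, nor studied finite-sample performance. Theorem 3 concerns the component of Se-ppQDA in the direction $\mathbf 1$. It does not cover the remaining terms of that rule, whose population counterparts carry vanishing information in this model.

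## Supplementary Materials

Section S1 contains preliminaries. Sections S2, S3 and S4 prove Theorems 1, 2 and 3.

### S1. Preliminaries

Constants depend only on $\kappa$ and the bounds on $n_1/n_2$, and $n,p$ are taken large. Put $\sigma^2=p\lambda_2$ and $\sigma_*^2=p\lambda_*$.

Let $Z$ be the $N\times p$ array of transformed observations. Let $U$ and $\mathbf s=Z\mathbf 1$ be its components in (2.1). The rank array $R$ is that of $Z$. Each column of $Z$, and of $U$, is an i.i.d. standard normal sample.

We use two elementary facts. First, $\Psi=\phi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$, so

$$\min\Big(\frac uv,\frac{1-u}{1-v}\Big)\le\frac{\Psi(u)}{\Psi(v)}\le\max\Big(\frac uv,\frac{1-u}{1-v}\Big). \tag{S.1}$$

Second, $U_{kj}$ and $Z_{kj}$ have correlation $\cos\alpha$, with $\sin\alpha\le\sigma/p$. Differentiating the bivariate normal distribution function in its correlation gives

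$$\mathbb P(c\text{ lies between }U_{kj}\text{ and }Z_{kj})=\frac1\pi\int_0^\alpha e^{-c^2/(1+\cos x)}dx\le\frac{2\sigma}p\phi(c). \tag{S.2}$$

**Lemma 1.** *For $w\le w'$, we have $(w/w')^2\le\varepsilon(w')/\varepsilon(w)\le(w/w')^{1/2}$. Moreover, $\varepsilon(\sigma_*)\asymp1$ and $N\sigma_*\to\infty$.*

*Proof.* We have $0\le d\ln L/d\ln w\le1/2$, and hence $0\le d\ln V/d\ln w\le3/2$. This proves the first claim.

If $p\ln p\le n$, then $\sigma_*\asymp p(\ln p)^{1/2}/n$ and $L(\sigma_*)\asymp(\ln p)^{1/2}$. Their product is bounded, so $V(\sigma_*)\asymp\sigma_*L(\sigma_*)\asymp N\sigma_*^2/p$.

Otherwise, $x=m\ln m/n>1$ and $\ln m\asymp\ln n$. Then $\sigma_*^2=(p/n)\ln(1+x)\gtrsim1/\ln n$, so $L(\sigma_*)^2\asymp\ln n$. It follows that $x\lesssim\min(\sigma_*,1)^2L(\sigma_*)^2\lesssim x^2$. Thus $V(\sigma_*)\asymp\ln(1+x)\asymp N\sigma_*^2/p$. In both cases $N\sigma_*\to\infty$. ∎

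The next lemma is a standard extension of Gebelein's inequality.

**Lemma 2.** *Let an array have independent centred normal rows, whose covariance matrices $\Sigma^{(k)}$ have unit diagonal and norm at most $\kappa$. If $f_j$ is a centred, square-integrable, vector-valued function of column $j$, then $\mathbb E\|\sum_jf_j\|^2\le\kappa\sum_j\mathbb E\|f_j\|^2$.*

*Proof.* It suffices to treat scalar functions. Expand them in orthonormal products of Hermite polynomials. Terms with different multi-indices are uncorrelated. For a given multi-index $\alpha\ne0$, the covariance matrix across columns has entries $\prod_k(\Sigma^{(k)}_{jj'})^{\alpha_k}$. This is the Schur product of some $\Sigma^{(k)}$ with a correlation matrix, so its norm is at most $\kappa$. ∎

### S2. Proof of Theorem 1

Let $\mathbf e_j(w)$ be the vector $(Z_{kj}-\zeta_{R_{kj}})_{k\le N}$ after subtracting its average within each bin of column $j$. Put $\mathbf e(w)=\sum_j\mathbf e_j(w)$. The subtracted vectors lie in the range of $P_w$, so

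$$\tilde{\mathbf s}(w)=(I-P_w)\{\mathbf s-\mathbf e(w)\}. \tag{S.3}$$

Lemma 3 bounds $\mathbf e(w)$, and Lemma 4 bounds $P_w\mathbf s$.

**Lemma 3.** *For all $w>0$, the number of boundaries between consecutive nonempty bins is $O\{V(w)/w^2\}$, and $\mathbb E\|\mathbf e(w)\|^2\lesssim Nw^2\varepsilon(w)$.*

*Proof. Number of bins.* There are no boundaries if $w>1$, so let $w\le1$. There are $O(w^{-2})$ bins in all. At most $O(L/w)$ bins meet $[-2L,2L]$, and the number of ranks with $|q_r|>2L$ is at most $2(N+1)e^{-2L^2}\lesssim1/w$. The number of nonempty bins is thus $O\{\min(w^{-2},L/w)\}=O(V/w^2)$.

*Spacings.* Let $Z_{(r)}$ be the order statistics of one column. For $r<N$, put

$$d_r=Z_{(r+1)}-Z_{(r)},\qquad \delta_r=\{(N+1)\phi(q_r)\}^{-1}.$$

By (S.1), $\phi/\phi(q_r)\in[1/2,2]$ on $[q_r,q_{r+1}]$, so $q_{r+1}-q_r\asymp\delta_r$. With $\beta\sim\mathrm{Beta}(r+1,N-r+1)$, (S.1) also gives

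$$\mathbb Ed_r=\frac{\mathbb E\{1/\Psi(\beta)\}}{N+1}\le\delta_r\Big(1+\frac{N+1-r}{N-r}\Big)\le3\delta_r .$$

The order statistics have a log-concave joint density, so $d_r$ is nonnegative and log-concave. Hence $\mathbb Ed_r^2\le2(\mathbb Ed_r)^2\lesssim\delta_r^2$.

Distinct spacings are nonpositively correlated, as is known for log-concave samples. To check this for $r<l$, condition on $Z_{(r+1)}=z$, which makes $d_r$ and $d_l$ independent. The conditional mean of $d_r$ increases with $z$, because $\Phi$ is log-concave. The conditional mean of $d_l$ decreases with $z$, because $1-\Phi$ is log-concave and $Z_{(l)}$ is stochastically increasing in $z$.

*Bounded bins.* Suppose a bin lies between two cut points and contains the ranks $r,\dots,l$. Its interval has length at most $2w$ and lies in $[-1/w,1/w]$, so $\phi$ varies on it by a factor of at most $e^2$. Its contribution to $\mathbb E\|\mathbf e_j\|^2$ is at most

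$$\sum_{r'=r}^l\mathrm{Var}(Z_{(r')}-Z_{(r)})\lesssim(l-r)^2\delta_r^2\lesssim w^2 .$$

Together, these bins contribute $O(V)$.

*Unbounded bins.* The Efron–Stein inequality, applied by deleting one observation as in Boucheron and Thomas (2012), gives $\mathrm{Var}\,Z_{(r)}\le r\,\mathbb Ed_r^2$. For $r\le(N+1)/2$, we have $r\delta_r=\Phi(q_r)/\phi(q_r)\lesssim1/(1+|q_r|)$. Therefore

$$\mathrm{Var}\,Z_{(r)}\lesssim\int_{q_r}^{q_{r+1}}\frac{dz}{1+|z|}\lesssim1 .$$

The upper half of the ranks is symmetric. If $w>1$, summing over all ranks gives $O\{\ln(1+q_N)\}=O(V)$.

If $w\le1$, ranks in the unbounded bins satisfy $|q_r|\ge1/(2w)$. If there are any, then $wq_N\ge1/2$ and $L\asymp q_N\asymp(\ln N)^{1/2}$. They contribute $O\{1+\ln(2wq_N)\}=O(V)$.

We have shown that $\mathbb E\|\mathbf e_j\|^2\lesssim V$. The ranks and order statistics of a single column are independent, so $\mathbb E\mathbf e_j=\mathbf 0$. Lemma 2 gives $\mathbb E\|\mathbf e\|^2\lesssim pV=Nw^2\varepsilon$. ∎

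**Lemma 4.** *If a deterministic sequence $w$ satisfies $\varepsilon(w)\to0$ and $\sigma/w\to0$, then $\|P_w\mathbf s\|^2=o_P(N\sigma^2)$.*

*Proof.* Let $J$ be the set of rows whose bin, in at least one column, changes when $Z$ is replaced by $U$. We first show that $\mathbb E|J|=o(N)$.

Fix a column $j$ and a bin boundary between ranks $r$ and $r+1$. Let $S$ and $S'$ be the sets of rows holding the $r$ smallest entries of $U$ and of $Z$ in that column. Let $c$ be the $r$th smallest entry of $U$ there, and let $S''=\{k:Z_{kj}\le c\}$. Since $S'$ and $S''$ are nested and $|S|=|S'|$,

$$|S\triangle S'|\le2|S\triangle S''|.$$

Consider $k\in S\triangle S''$, other than the row attaining $c$. Then $c$ lies between $U_{kj}$ and $Z_{kj}$. Also, $c$ is the $(r-1)$th or $r$th order statistic of the other $N-1$ entries of the column of $U$. Each of these order statistics is independent of row $k$. By Jensen's inequality and (S.1), the expected value of $\phi$ at either is $O\{\phi(q_r)\}$. Thus (S.2) gives

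$$\mathbb E|S\triangle S'|\lesssim1+N(\sigma/p)\phi(q_r).$$

The sum of $\phi(q_r)$ over the boundaries is at most $2\sum_{l\ne0}\phi(lw)\le2/w$. Summing over boundaries and columns gives $\mathbb E|J|\lesssim N\varepsilon(w)+N\sigma/w=o(N)$.

Let $\mathcal V$ be the span of the bin indicators computed from $U$. It is independent of $\mathbf s$, and its dimension is $O\{1+N\varepsilon(w)\}$ by Lemma 3. The range of $P_w$ lies in $\mathcal V+\mathbb R^J$, where $\mathbb R^J$ denotes the vectors supported on $J$.

Choose $\eta\to0$, with $\eta N$ an integer, such that $\dim\mathcal V\le\eta N$ and $\mathbb P(|J|\le\eta N)\to1$. For a fixed set $J_0$ of size $\eta N$, the projection $P_{J_0}$ onto $\mathcal V+\mathbb R^{J_0}$ satisfies

$$\mathbb E\exp\{\|P_{J_0}\mathbf s\|^2/(4\sigma^2)\}\le2^{\eta N}.$$

There are at most $(e/\eta)^{\eta N}$ such sets. Hence $\mathbb E\max_{J_0}\|P_{J_0}\mathbf s\|^2\le4\sigma^2\eta N\ln(2e/\eta)=o(N\sigma^2)$. ∎

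*Proof of Theorem 1.* Fix the class of $\mathbf x$. For some $c>0$, with probability tending to one, $c\sigma^2\le\|\mathbf s\|^2/N\le2\sigma^2$.

*The selected width.* By Lemma 1, $2\le g(2w)/g(w)\le4$, and $g$ is increasing. Let $w_0$ be the largest power of two with $g(w_0)\le c\sigma^2/2$, and let $w_1$ be the smallest with $g(w_1)\ge8\sigma^2$. Then $w_1/w_0$ is bounded, and $g\asymp\sigma^2$ on $[w_0,w_1]$. Since $g(\sigma_*)\asymp\sigma_*^2=o(\sigma^2)$, we have $w_0/\sigma_*\to\infty$. On $[w_0,w_1]$, therefore,

$$\varepsilon(w)\to0,\qquad \sigma^2/w^2\asymp\varepsilon(w)^{1/2}\to0,\qquad w^2\varepsilon(w)=o(\sigma^2).$$

By (S.3) and Lemmas 3 and 4, $\|\tilde{\mathbf s}(w)-\mathbf s\|^2=o_P(N\sigma^2)$ for each of the boundedly many powers of two in $[w_0,w_1]$. In particular, $w_0$ satisfies (2.2) with probability tending to one.

Suppose that $w>w_1$ satisfies (2.2) and that $\|\mathbf s\|^2\le2N\sigma^2$. Then (S.3) forces $\|\mathbf e(w)\|^2\ge Ng(w)/4$. By Lemma 3, this event has probability $O\{\varepsilon(w)^{1/2}\}$. By Lemma 1, the sum of these bounds over powers of two is $O\{\varepsilon(w_1)^{1/2}\}\to0$. Hence $\hat w\in[w_0,w_1]$ with probability tending to one, and

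$$\|\tilde{\mathbf s}-\mathbf s\|^2=o_P(N\sigma^2). \tag{S.4}$$

*The error probability.* The vector $\tilde{\mathbf s}$ is computed without labels. The pairs $(\tilde s_k,s_k)$ are therefore exchangeable within the class of $\mathbf x$, including row $N$. For fixed $\eta>0$, $\mathbb P(|\tilde s_N-s_N|>\eta\sigma)$ is the expected fraction of rows in that class with this property, which tends to zero by (S.4). Also, $(\hat v_1,\hat v_2)/\sigma^2\to(\rho,1)$ in probability. This proves the theorem when $\rho>0$. When $\rho=0$, it shows that the class-2 error vanishes.

Finally, let $\rho=0$ and $\mathbf x\in\mathcal C_1$. Fix $M>0$. Since $t(a,b)\ge a\ln(b/a)$ for $a<b$, we have $t(\hat v_1,\hat v_2)\ge M\hat v_1$ with probability tending to one. Among $n_1+1$ nonnegative numbers, at most $1+n_1/M$ can exceed $M$ times the average of the others. Exchangeability gives $\mathbb P(\tilde s_N^2>M\hat v_1)\le1/M+1/n_1$. Letting $M\to\infty$ completes the proof. ∎

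### S3. Proof of Theorem 2

Let $\mathbb P_\lambda$ be the law of $R$ when the training rows follow (C.2) and row $N$ has parameter $\lambda\in(0,1]$. We first reduce the problem to ranks. We then show that, below the threshold, the ranks reveal almost nothing about $s_N$.

The reduction adapts the Ramsey argument for order-invariant algorithms of Moran, Snir and Manber (1985).

**Lemma 5.** $\mathcal E^*=\{1-\mathrm{TV}(\mathbb P_{\lambda_1},\mathbb P_{\lambda_2})\}/2$.

*Proof.* The right side is the error of the best rank rule, so only the lower bound needs proof. Fix $n$, $p$, $\eta>0$ and a rule $\delta:\mathbb R^{N\times p}\to[0,1]$. For an integer array $a$, let $\bar\delta(a)$ be the average of $\delta$ over $a+[0,1]^{N\times p}$.

Split any set of $Np$ positive integers, in increasing order, into $p$ blocks of size $N$. For each rank array $R$, let $a(R)$ have as its $(k,j)$ entry the $R_{kj}$th element of block $j$. Colour the set by the list of values $\bar\delta(a(R))$, rounded down to multiples of $\eta$. There are finitely many colours. By Ramsey's theorem, some infinite set of integers has all its subsets of size $Np$ of one colour. That colour is a randomized rank rule $\psi(R)$.

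Take $pM$ elements of this infinite set, and split them into consecutive blocks $a_{j1}<\dots<a_{jM}$. Define the strictly increasing functions

$$f_j(z)=a_{jl}+M\Phi(z)-(l-1),\qquad l=\lceil M\Phi(z)\rceil .$$

Under either class of $\mathbf x$, the array $(\Phi(Z_{kj}))$ has a density. As $M\to\infty$, replacing this density by its averages on grid cells of side $1/M$ changes it by $o(1)$ in $L^1$. After this replacement, $(f_j(Z_{kj}))$ is uniform on a unit cube, given the cell. With probability tending to one, the cell indices in each column are distinct, and they then determine $R$. Hence, under both classes,

$$\big|\mathbb E\,\delta\big((f_j(Z_{kj}))\big)-\mathbb E\,\psi(R)\big|\le\eta+o(1).$$

Each $f_j$ can be made into an increasing homeomorphism of $\mathbb R$ by changing it on a set of arbitrarily small normal probability. Take $h_j$ to be its inverse. Let $M\to\infty$ and then $\eta\to0$. ∎

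Given $R$, the array $Z$ is normal, restricted to a polyhedral cone. The next lemma bounds its variance from below. The matrix $H$ is the Hessian of a regularized logarithmic barrier. The trace estimate in the proof is the strong self-concordance property of that barrier (Laddha, Lee and Vempala, 2020).

**Lemma 6.** *Let $\mathbf z\sim N(\mathbf 0,\Omega^{-1})$, and let $A$ have linearly independent rows. Put $D=\mathrm{diag}(A\mathbf z)$ and $H=\Omega+4A'D^{-2}A$. For every vector $\theta$,*

$$\mathrm{Var}(\theta'\mathbf z\mid A\mathbf z>0)\ge\mathbb E(\theta'H^{-1}\theta\mid A\mathbf z>0).$$

*Proof.* All expectations are conditional on the cone. Let $v=H^{-1}\theta$ and $y=(D^2/4+A\Omega^{-1}A')^{-1}A\Omega^{-1}\theta$. The Woodbury identity gives

$$v=\Omega^{-1}(\theta-A'y),\qquad Av=D^2y/4.$$

Since $A\Omega^{-1}A'$ is positive definite, $v$ extends smoothly to the whole space, with derivatives of at most polynomial growth. Each coordinate of $Av$ vanishes to second order on the corresponding face of the cone. Writing $\dot v$ for the Jacobian of $v$, both $v$ and $\dot vv$ are therefore tangent to every face.

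For a vector field $u$, put $\mathcal Du=\mathbf z'\Omega u-\mathrm{div}\,u$. For the two tangent fields, integration by parts has no boundary term, and $\mathbb E(u'\nabla f)=\mathbb E(f\,\mathcal Du)$. In particular, $\mathbb E\mathcal Dv=\mathbb E\mathcal D(\dot vv)=0$. Direct differentiation gives

$$v'\nabla(\mathcal Dv)=v'\Omega v+\mathrm{tr}(\dot v^2)+\mathcal D(\dot vv).$$

Thus $\mathbb E(\mathcal Dv)^2=\mathbb E\{v'\Omega v+\mathrm{tr}(\dot v^2)\}$.

Let $\Gamma=\mathrm{diag}(Av)D^{-1}$ and $\Pi=4D^{-1}AH^{-1}A'D^{-1}$, so that $0\preceq\Pi\preceq I$. Differentiating $Hv=\theta$ gives $\dot v=8H^{-1}A'D^{-1}\Gamma D^{-1}A$. Hence

$$\mathrm{tr}(\dot v^2)=4\,\mathrm{tr}(\Gamma\Pi\Gamma\Pi)\le4\,\mathrm{tr}(\Gamma^2)=v'(H-\Omega)v .$$

It follows that $\mathbb E(\mathcal Dv)^2\le\mathbb E(v'Hv)=\mathbb E(\theta'v)$. Finally, $\mathbb E(\theta'v)=\mathrm{Cov}(\theta'\mathbf z,\mathcal Dv)$, and the Cauchy–Schwarz inequality gives the result. ∎

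For column $j$, with spacings $d_{rj}$, define the $N\times N$ matrix $H_j$ by

$$f'H_jf=\sum_kf_k^2+\sum_r\frac{(f_{[r+1]}-f_{[r]})^2}{d_{rj}^2},$$

where $[r]$ is the row of rank $r$ in that column. Put $K=\sum_jH_j^{-1}$.

**Lemma 7.** *Uniformly in the parameter $\lambda\in(0,1]$ of row $N$, we have $\mathbb E\ln_+\{\sigma_*^2(K^{-1})_{NN}\}\lesssim1$.*

*Proof.* Append $N$ independent rows with the law of row $N$, and define $H_j^+$ and $K^+$ from the resulting $2N$ rows. Deleting rows cannot increase the quadratic form above, since a slope over merged spacings is a weighted average of the original slopes. By taking Schur complements, $K$ dominates the leading $N\times N$ block of $K^+$. Let $F(x)$ be the expected fraction of eigenvalues of $K^+$ below $x$.

*Step 1: a trace bound.* Put $G_j=(H_j^++w^{-2}I)^{-1}$ and $\mu=\mathbb E\,\mathrm{tr}\,G_j$. We claim that $\mu\gtrsim V(w)$ for $w\ge1/N$. By monotonicity, it suffices to take $w\le1$.

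Condition on $Z_{kj}=z$, and put $b=\min(w,1/|z|)$. Let $\nu\ge1$ be the number of entries of the column within distance $b$ of $z$. The vector $f_l=(1-|Z_{lj}-z|/b)_+$ has $f_k=1$ and

$$f'G_j^{-1}f\le\nu(1+w^{-2})+(\nu+1)b^{-2}\le4\nu b^{-2}.$$

Hence $(G_j)_{kk}\ge b^2/(4\nu)$. Also, $\mathbb E(\nu\mid z)\le1+4eNb\phi(z)$. For $|z|\le L$, we have $b\ge w/L$, and so

$$Nb\phi(z)\gtrsim\frac{Nw}{L(e+Nw)^{1/2}}\gtrsim1.$$

On this range, Jensen's inequality gives $\mathbb E\{(G_j)_{kk}\mid z\}\gtrsim b/\{N\phi(z)\}$. Therefore

$$\mu\gtrsim\int_0^L\min(w,1/z)\,dz\ge\ln(1+wL)=V(w).$$

*Step 2: small eigenvalues.* The matrix $\mathbb EG_j$ is invariant under permutations of the rows of the array. Its largest eigenvalue is $(1+w^{-2})^{-1}\le\bar w^2$, with eigenvector $\mathbf 1$, and its other eigenvalues are equal. By concavity, $V\ge\bar w^2\ln(1+L)$. The largest eigenvalue is thus at most $\mu/2$ whenever $w\ge C_1/N$, for a large constant $C_1$.

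For such $w$, the matrix $G=\sum_jG_j$ satisfies $G\preceq K^+$ and $\mathbb EG\succeq\{p\mu/(4N)\}I$. Since $0\preceq G_j\preceq w^2I$, Lemma 2 gives

$$\mathbb E\|G-\mathbb EG\|_F^2\le\kappa pw^2\mu .$$

The number of eigenvalues of $K^+$ below $p\mu/(8N)$ is at most the number of eigenvalues of $G-\mathbb EG$ below $-p\mu/(8N)$. With Step 1, this yields

$$F\{cw^2\varepsilon(w)\}\lesssim1/\varepsilon(w).$$

Put $u_0=C_1/(N\sigma_*)$, which tends to zero, and take $w=u\sigma_*$. Lemma 1 gives

$$F(c'u^2\sigma_*^2)\lesssim u^{1/2},\qquad u_0\le u\le1. \tag{S.5}$$

For smaller $u$, use $K^+\succeq(H_1^+)^{-1}$. In rank order, $H_1^+$ is dominated by the diagonal matrix with entries $1+2d_{r-1}^{-2}+2d_r^{-2}$, with missing spacings omitted. For $x\le1/2$, such an entry exceeds $1/x$ only if the observation has a neighbour within distance $(8x)^{1/2}$. Hence $F(x)\lesssim Nx^{1/2}$, a bound that is trivial for $x>1/2$. For $u<u_0$, combining this with (S.5) at $u_0$ gives

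$$F(c'u^2\sigma_*^2)\lesssim\min(u_0^{1/2},u/u_0)\le u^{1/3}.$$

Thus $F(x\sigma_*^2)\lesssim x^{1/6}$ for all $0<x\le1$.

*Step 3: from eigenvalues to row $N$.* Obtain $M$ from $K^+/\sigma_*^2$ by replacing each eigenvalue above one by one. Then

$$\mathbb E\ln(1/\det M)=2N\int_0^1F(x\sigma_*^2)\frac{dx}x\lesssim N.$$

Let $\tau_k\in(0,1]$ be the Schur complement of entry $(k,k)$ of $M$ with respect to indices $1,\dots,k-1$. Then $\det M=\prod_k\tau_k$. For $k\ge N$, $\tau_k$ is at most the Schur complement with respect to $1,\dots,N-1$ alone. By exchangeability of rows $N,\dots,2N$, the latter has the law of $\tau_N$. Therefore

$$(N+1)\,\mathbb E\ln(1/\tau_N)\le\mathbb E\ln(1/\det M)\lesssim N.$$

Monotonicity of Schur complements gives $1/(K^{-1})_{NN}\ge\sigma_*^2\tau_N$, which completes the proof. ∎

**Lemma 8.** *If $\lambda_0/\lambda_*\to0$, then $\sup_{0<\lambda\le\lambda_0}\mathrm{TV}(\mathbb P_\lambda,\mathbb P_{\lambda_0})\to0$.*

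*Proof.* Give row $N$ the parameter $\lambda_0$, and put $\xi=s_N/(p\lambda_0)^{1/2}$.

*The conditional variance.* Apply Lemma 6 to $Z$, on the cone where the $p(N-1)$ spacings specified by $R$ are positive. Let $\Theta$ map an array to its row sums, and let $S=\mathrm{Cov}(\mathbf s)$, a diagonal matrix. By (C.3),

$$\Sigma(\lambda)^{-1}\preceq2\kappa I+\mathbf 1\mathbf 1'/(p\lambda).$$

Thus $H\preceq C_0\bigoplus_jH_j+\Theta'S^{-1}\Theta$, where $C_0=\max(2\kappa,4)$. The Woodbury identity gives

$$\Theta H^{-1}\Theta'\succeq(C_0K^{-1}+S^{-1})^{-1}.$$

For any positive definite $M$, we have $(M^{-1})_{NN}\ge1/M_{NN}$. Lemmas 6 and 7 now give

$$1\ge\mathbb E\,\mathrm{Var}(\xi\mid R)\ge\mathbb E\,\frac1{1+C_0p\lambda_0(K^{-1})_{NN}}\to1. \tag{S.6}$$

*The conditional density.* The density of $\xi$ given $R$ is $\ell_R\phi$, where $\ell_R(x)=\mathbb P(R\mid\xi=x)/\mathbb P(R)$. The event specifying $R$ is convex in the underlying normal variables, so $\ell_R$ is log-concave by Prékopa's theorem. The increasing map $T$ that transports $N(0,1)$ to a density of this form is 1-Lipschitz (Caffarelli, 2000).

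Let $X,X'$ be independent standard normal variables. Put $\Delta=X-X'$ and $\Delta_T=T(X)-T(X')$. Since $0\le\Delta_T/\Delta\le1$, we have $(\Delta-\Delta_T)^2\le\Delta^2-\Delta_T^2$. Hence

$$\mathbb E_X\{T(X)-X\}^2\le\{\mathbb E(\xi\mid R)\}^2+1-\mathrm{Var}(\xi\mid R).$$

The right side has expectation $2\{1-\mathbb E\,\mathrm{Var}(\xi\mid R)\}$, which tends to zero by (S.6). So the conditional law of $\xi$ converges weakly to $N(0,1)$, in probability.

If log-concave densities converge weakly to a continuous density, they converge uniformly (Cule and Samworth, 2010, Proposition 2). Therefore $\ell_R\to1$ uniformly on compact sets, in probability.

*Changing the parameter.* Change the variance of $s_N$ to $p\lambda$, leaving the first term of (2.1) unchanged. The new law of $R$ is within $O(p^{-1/2})$ of $\mathbb P_\lambda$ in total variation. For every fixed $a>0$, its likelihood ratio with respect to $\mathbb P_{\lambda_0}$ satisfies

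$$\Lambda=\mathbb E_X\,\ell_R\{(\lambda/\lambda_0)^{1/2}X\}\ge\mathbb P(|X|\le a)\inf_{|x|\le a}\ell_R(x).$$

Its total variation distance from $\mathbb P_{\lambda_0}$ is $\mathbb E(1-\Lambda)_+$, which thus tends to zero uniformly in $\lambda\le\lambda_0$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemmas 5 and 8 with $\lambda_0=\lambda_2$.

For part (b), suppose that $\mathcal E^*\to0$ along a subsequence. Then $\rho=0$, because $\mathcal E^*$ is at least the Bayes error. By Lemma 5, there are sets $E$ of rank arrays with $\mathbb P_{\lambda_1}(E)\to1$ and $\mathbb P_{\lambda_2}(E)\to0$.

Choose $\eta\to0$ so slowly that $\eta\ge\lambda_1/\lambda_2$ and $\mathbb P_{\lambda_2}(E)=o(\eta^{1/2})$. Put $\lambda_0=\eta\lambda_2$. The $N(0,p\lambda_0)$ density is at most $\eta^{-1/2}$ times the $N(0,p\lambda_2)$ density. By (2.1),

$$\mathbb P_{\lambda_0}(E)\le\eta^{-1/2}\mathbb P_{\lambda_2}(E)+O(p^{-1/2})\to0.$$

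Since $\lambda_1\le\lambda_0=o(\lambda_*)$, Lemma 8 gives $\mathbb P_{\lambda_1}(E)\to0$, a contradiction. ∎

### S4. Proof of Theorem 3

Put $f_j=\hat h_j\circ h_j^{-1}$, a bounded nondecreasing step function. Then $\hat T=\sum_jf_j(Z_{Nj})$. Let $T_0=\sum_jf_j(U_{Nj})$. The joint law of $T_0$ and the training data does not depend on the class of $\mathbf x$. It suffices to show that $\hat T$ and $T_0$ lead to the same decision with probability tending to one.

*The two statistics are close.* By (S.2) and integration by parts, conditionally on the training data,

$$\mathbb E|f_j(Z_{Nj})-f_j(U_{Nj})|\le\frac{2\sigma}p\int\phi\,df_j=\frac{2\sigma}p\int zf_j(z)\phi(z)\,dz\le\frac{2\sigma}p\Big(\int f_j^2\phi\Big)^{1/2}.$$

The rank of a new observation among the class-1 observations is uniform, so

$$\mathbb E\int f_j^2\phi=\frac1{n_1+1}\Big\{2\Phi^{-1}(n_1^{-2})^2+\sum_{r=1}^{n_1-1}\Phi^{-1}(r/n_1)^2\Big\}\lesssim1.$$

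Hence $\hat T-T_0=O_P(\sigma)=o_P\{(p/n)^{1/2}\}$.

*The statistic $T_0$ is spread out.* For $l\le p/2$, write $U_{N,2l-1}=M_l+D_l$ and $U_{N,2l}=M_l-D_l$. Let $\mathcal G$ be generated by the training data, the $M_l$ and any unpaired coordinate. Under compound symmetry, the $D_l$ are i.i.d. normal and independent of $\mathcal G$. Given $\mathcal G$, the variable $n_1^{1/2}T_0$ is a constant plus the sum of the independent variables

$$X_l=n_1^{1/2}\{f_{2l-1}(M_l+D_l)+f_{2l}(M_l-D_l)-2M_l\}.$$

Define $X_l'$ using an independent copy $D_l'$ of $D_l$, and let $\pi_l=\mathbb P(|X_l-X_l'|>1\mid\mathcal G)$.

By the central limit theorem and the delta method, the processes $n_1^{1/2}\{f_j(z)-z\}$, $j=1,2$, converge jointly in finite-dimensional distributions to $\beta_j(\Phi(z))/\phi(z)$. The Brownian bridges $\beta_1,\beta_2$ are independent, because the correlation between two coordinates is $O(1/p)$. The law of $(M_l,D_l,D_l')$ converges in total variation to $N(\mathbf 0,I_3/2)$. Thus $X_l-X_l'$ converges to a mixture of nondegenerate normal laws, and $\mathbb E\pi_l$ has a positive limit, the same for every $l$.

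The maximal correlation between two jointly normal vectors equals their largest canonical correlation (Janson, 1997, Chapter 10). Since $\pi_l$ depends only on columns $2l-1$ and $2l$, we get $\mathrm{Cov}(\pi_l,\pi_{l'})=O(1/p)$ for $l\ne l'$. Therefore $\sum_l\pi_l\ge cp$ with probability tending to one.

Let $Q_l$ be the largest conditional probability that $X_l$ lies in a closed interval of unit length. Then $\pi_l\le1-Q_l^2\le2(1-Q_l)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds the conditional probability that $\sum_lX_l$ lies in any interval of length $a\ge1$ by

$$Ca\Big\{\sum_l(1-Q_l)\Big\}^{-1/2}.$$

With probability tending to one, this is $O(ap^{-1/2})$. The endpoints of the rule's interval are $\mathcal G$-measurable. The probability that $T_0$ lies within $o\{(p/n)^{1/2}\}$ of either endpoint therefore tends to zero, and the two decisions agree with probability tending to one. ∎
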